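\documentclass{llncs}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{algorithm}{Algorithm}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\poly}{\mathrm{poly}}

\title{Well-supported Nash equilibria below one half\\
  in symmetric bimatrix games in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle
\thispagestyle{plain}

\begin{abstract}
In an $\varepsilon$-well-supported Nash equilibrium, every pure strategy that is played earns at most $\varepsilon$ less than a best response. For $n \times n$ games with payoffs in $[0,1]$, the best published polynomial-time guarantee is $\varepsilon = 1/2+\delta$, even for symmetric games, and the known algorithms take time $n^{O(\log(1/\delta)/\delta^2)}$. For \emph{symmetric} games we improve the guarantee and the running time together. For every fixed $\delta>0$ we compute a symmetric $(8/17+\delta)$-well-supported Nash equilibrium, where $8/17<0.4706$, deterministically in time $O(n^2)$ on a word RAM, that is, in linear time. With randomization and random access to the payoffs, the expected time is $O(n\log n)$. For any fixed guarantee below $1/2$, the first bound cannot be improved, and the second cannot be improved by more than a logarithmic factor. For arbitrary bimatrix games we obtain the same running times with the known guarantee $1/2+\delta$.
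\end{abstract}

\section{Introduction}

Finding a Nash equilibrium is PPAD-complete already for two players~\cite{DGP09,CDT09}, so it is natural to ask how well an equilibrium can be approximated, and how quickly. For payoffs scaled to $[0,1]$, two additive relaxations are in common use. An \emph{$\varepsilon$-Nash equilibrium} asks that the mixed strategy of each player earn within $\varepsilon$ of a best response. An \emph{$\varepsilon$-well-supported Nash equilibrium} asks the same of every pure strategy that is played with positive probability.

For the weaker notion, the polynomial-time guarantee $0.3393+\delta$ of Tsaknakis and Spirakis~\cite{TS08} was lowered to $1/3+\delta$ by Deligkas, Fasoulakis and Markakis~\cite{DFM23a}, and recently to about $0.30954+\delta$ by Li and Li~\cite{LL26}. Here and below, $\delta$ is an arbitrarily small positive constant. For symmetric games, Soleymani, Jaillet and Farina~\cite{SJF26} obtain $1-1/\sqrt2+\delta$. Every constant $\varepsilon>0$ can be reached in quasi-polynomial time~\cite{LMM03}, and for small $\varepsilon$ this much time is necessary under the exponential time hypothesis for PPAD~\cite{Rub16}.

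For well-supported equilibria, Kontogiannis and Spirakis~\cite{KS10} achieved $2/3$, which was improved to $0.6608$~\cite{FGSS16} and then to $0.6528$~\cite{CDF19}. Czumaj, Fasoulakis and Jurdzi\'nski~\cite{CFJ14} showed that a $(1/2+\delta)$-well-supported Nash equilibrium of a \emph{symmetric} game of size $N$ can be found in time $N^{O(\log(1/\delta)/\delta^2)}$. Deligkas, Fasoulakis and Markakis~\cite{DFM23b} extended this theorem to all bimatrix games. They also gave a randomized variant that reads only $O(n\log n)$ payoffs of an $n\times n$ game, although the exponent in its running time still grows as $\delta$ decreases. We know of no published polynomial-time guarantee below $1/2$, even for symmetric games.

In this paper we strengthen the theorem of~\cite{CFJ14} in both of its parameters. Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm that finds a symmetric $(8/17+\delta)$-well-supported Nash equilibrium of a symmetric game in time
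\[
  \poly(1/\delta)\cdot n^2 + 2^{\poly(1/\delta)}
\]
on a word RAM. In particular, a $0.471$-well-supported Nash equilibrium can be found in linear time. Given random access to the payoffs, a randomized version that never errs has the same expected running time with $n\log n$ in place of $n^2$. Any fixed guarantee below $1/2$ requires reading $\Omega(n^2)$ payoffs deterministically and $\Omega(n)$ payoffs with randomization (Proposition~\ref{prop:lower}). Our running times also extend to arbitrary bimatrix games, but there the guarantee remains $1/2+\delta$ (Theorem~\ref{thm:general}). These are asymptotic results: the term that depends only on $\delta$ is very large.

The algorithm has three cases, of which the first two are modelled on~\cite{CFJ14}. In the first, some strategy holds every reply to a payoff of at most about $8/17$, and this strategy is a solution. Otherwise, the minimax theorem provides a strategy $w$ that earns at least $8/17$ against everything.

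In the second case we meet a set $S$ of pure strategies such that the zero-sum game restricted to $S\times S$ has value at least about $9/17$. Then there is a strategy of constant support all of whose pure strategies earn at least about $9/17$ against it, and this is again a solution. The search for such a strategy is what makes the earlier algorithms slow. We confine it to the support of an approximately optimal strategy of the zero-sum game. That support has logarithmic size, so the search takes polylogarithmic time.

The third case covers the gap between $8/17$ and $9/17$, and it is the subject of our main technical result (Theorem~\ref{thm:growth}). The strategy $w$ does well only on average, and much of its support may earn almost nothing. We therefore add weight to $w$ in small steps. A pure strategy is \emph{admitted} once its accumulated payoff reaches a fixed threshold. The added weight goes to admitted strategies only, and it is chosen so that their payoffs grow at a rate of at most $9/17$. Since the average payoff under $w$ grows at a rate of at least $8/17$, the rest of $w$ has to catch up for as long as it has substantial weight. We prove that within a constant number of steps there is a moment at which this remainder can be deleted, leaving an approximate well-supported equilibrium.

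The closest precedent for this process is the repair procedure of Soleymani et al.~\cite{SJF26} for $\varepsilon$-Nash equilibria. They too start from a strategy with a guaranteed payoff, repeatedly mix in the minimizing strategy of a restricted zero-sum game, and stop if that game has a high value. They restrict to the current near-best responses, and their analysis bounds the average regret. To control every pure strategy in the support, we use nested sets defined by one threshold, a deletion step, and an amortized bound on the deleted weight. Deleting poor strategies is itself a standard route to well-supported equilibria~\cite{DGP09,CDT09}. Our zero-sum subroutine consists of known tools: multiplicative weights~\cite{FS99}, its randomized form due to Grigoriadis and Khachiyan~\cite{GK95}, and matrix--vector multiplication by table lookup~\cite{LZ09}.

\section{Preliminaries}

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. A bimatrix game is a pair of matrices $R,C\in[0,1]^{n\times n}$, holding the payoffs of the row player and of the column player. A \emph{strategy} is a probability vector $x$ on $[n]$, and $\supp(x)=\{i : x_i>0\}$. It is \emph{$k$-uniform} if all its entries are multiples of $1/k$. We write $A_{i\bullet}$ and $A_{\bullet j}$ for row $i$ and column $j$ of a matrix~$A$.

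\begin{definition}[Approximate well-supported Nash equilibrium]
A pair of strategies $(x,y)$ is an \emph{$\varepsilon$-well-supported Nash equilibrium}, or \emph{$\varepsilon$-WSNE}, if
\begin{itemize}
\item $R_{i\bullet}y-R_{i'\bullet}y\le\varepsilon$ for all $i\in[n]$ and $i'\in\supp(x)$, and
\item $x^TC_{\bullet j}-x^TC_{\bullet j'}\le\varepsilon$ for all $j\in[n]$ and $j'\in\supp(y)$.
\end{itemize}
A \emph{Nash equilibrium} is a $0$-WSNE.
\end{definition}

\begin{definition}[Symmetric game, symmetric profile]
The game $(R,C)$ is \emph{symmetric} if $C=R^T$, and the profile $(x,y)$ is \emph{symmetric} if $x=y$.
\end{definition}

For a symmetric profile in a symmetric game, the two conditions that define an $\varepsilon$-WSNE coincide.

\begin{theorem}[Nash~\cite{N51}]
\label{thm:nash}
For every square matrix $R$, the game $(R,R^T)$ has a Nash equilibrium of the form $(x^*,x^*)$.
\end{theorem}

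Running times refer to a word RAM with words of $\Theta(\log(n/\delta))$ bits, where $\delta\in(0,1)$ is the accuracy parameter. Payoffs are given in binary, and the leading bits of any payoff can be accessed directly.

Throughout, $q$ is the least power of two with $q\ge\max\{100,5/\delta\}$, and
\[
  \gamma=1/q, \qquad L=64q^2\lceil\log_2(2n^2)\rceil .
\]
Our algorithms round each payoff down to a multiple of $\gamma$ when they read it. Rounding lowers every expected payoff by an amount in $[0,\gamma)$, so an $\varepsilon$-WSNE of the rounded game is an $(\varepsilon+\gamma)$-WSNE of the original game.

The next lemma collects what we need about zero-sum games. It rests on known methods, and we prove it in Section~\ref{sec:zerosum} in order to account for the running time.

\begin{lemma}
\label{lem:zerosum}
Let $A$ be a matrix with at most $n$ rows and at most $n$ columns, whose entries are multiples of $\gamma$ in $[0,1]$. One can find $L$-uniform strategies $p$ and $z$ with
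\[
  \max_i A_{i\bullet}z \;\le\; \min_j p^TA_{\bullet j}+\gamma
\]
deterministically in time $\poly(q)\cdot n^2$, or by a zero-error randomized algorithm in expected time $\poly(q)\cdot n\log n$.
\end{lemma}

\section{Computing approximate well-supported Nash equilibria in linear time}

In Sections~\ref{sec:prevent}--\ref{sec:secure} we fix a symmetric game $(R,R^T)$ whose payoffs have been rounded to multiples of~$\gamma$.

\subsection{Strategies that prevent exceeding a payoff within a set}
\label{sec:prevent}

The first notion below is a local form of one introduced in~\cite{CFJ14}, and the second is its dual.

\begin{definition}[Preventing exceeding and securing payoffs]
Let $S\subseteq[n]$ and let $x$ be a strategy with $\supp(x)\subseteq S$. Then $x$ \emph{prevents exceeding $u$ within $S$} if $R_{i\bullet}x\le u$ for all $i\in S$, and $x$ \emph{secures $u$ within $S$} if $x^TR_{\bullet j}\ge u$ for all $j\in S$.
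\end{definition}

\begin{proposition}[\cite{CFJ14}]
\label{prop:low}
If $z$ prevents exceeding $u$ within $[n]$, then $(z,z)$ is a $u$-WSNE.
\end{proposition}

\begin{proof}
All the payoffs $R_{i\bullet}z$ lie in $[0,u]$. \qed
\end{proof}

\begin{proposition}
\label{prop:dichotomy}
Given a nonempty set $S\subseteq[n]$ and a number $u$, one can find, within the time bounds of Lemma~\ref{lem:zerosum}, an $L$-uniform strategy that either prevents exceeding $u$ within $S$ or secures $u-\gamma$ within~$S$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:zerosum} to the $S\times S$ submatrix of $R$, and compute $\max_{i\in S}R_{i\bullet}z$ with $O(nL)$ operations. If this maximum is at most $u$, take $z$. Otherwise $p$ secures $u-\gamma$ within~$S$. \qed
\end{proof}

\subsection{Strategies that well support a payoff}

\begin{definition}[Well supporting payoffs]
A strategy $x$ \emph{well supports} $u$ if $R_{i\bullet}x\ge u$ for all $i\in\supp(x)$.
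\end{definition}

\begin{proposition}[\cite{CFJ14}]
\label{prop:high}
If $x$ well supports $u$, then $(x,x)$ is a $(1-u)$-WSNE.
\end{proposition}

\begin{proof}
No pure strategy earns more than $1$ against $x$, and those in $\supp(x)$ earn at least~$u$. \qed
\end{proof}

We now turn a strategy that secures a payoff into one that nearly well supports it. The sampling step is a symmetric version of~\cite[Theorem~2]{CFJ14}. It is applied to a subgame with at most $L$ pure strategies, which makes exhaustive search cheap. Indeed, $L\le cq^2\ln n$ for an absolute constant $c$, and $(a/\kappa)^\kappa\le e^a$ for all $a\ge0$ and $\kappa\ge1$. Taking $a=(\ln n)/2$, we get for every positive integer $\kappa\le\poly(q)$ that
\begin{equation}
\label{eq:count}
  L^\kappa\;\le\;(2cq^2\kappa)^\kappa\sqrt n\;\le\; n+(2cq^2\kappa)^{2\kappa}\;\le\;n+2^{\poly(q)} .
\end{equation}

\begin{proposition}
\label{prop:search}
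Given an $L$-uniform strategy $p$ that secures $u$ within some set, one can find a strategy that well supports $u-\gamma$ deterministically in time $\poly(q)\cdot n+2^{\poly(q)}$.
\end{proposition}

\begin{proof}
Let $T=\supp(p)$ and $\kappa=q^3+1$. By Theorem~\ref{thm:nash}, the game restricted to $T\times T$ has a symmetric Nash equilibrium $(x^*,x^*)$. The strategy $p$ is available in this subgame, so every $i\in\supp(x^*)$ satisfies $R_{i\bullet}x^*\ge p^TRx^*\ge u$.

Draw $I_1,\dots,I_\kappa$ independently from $x^*$, and let $x$ be their empirical distribution. Fix an index $a$ and condition on $I_a$. The $\kappa-1$ variables $R_{I_aI_b}$ with $b\ne a$ are then independent, lie in $[0,1]$, and have mean at least $u$. By Hoeffding's inequality~\cite{Hoe63}, their average $Z_a$ is less than $u-\gamma/2$ with probability at most $e^{-(\kappa-1)\gamma^2/2}=e^{-q/2}$. As $q\ge100$, we have $\kappa e^{-q/2}<1$. Hence in some outcome, for all $a$,
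\[
  R_{I_a\bullet}x\;\ge\;(1-1/\kappa)Z_a\;\ge\; u-\gamma/2-1/\kappa\;\ge\; u-\gamma .
\]
Thus some $\kappa$-uniform strategy on $T$ well supports $u-\gamma$. There are at most $L^\kappa$ candidates, and testing one involves at most $\kappa^2$ payoffs. The time bound follows from~(\ref{eq:count}). \qed
\end{proof}

\subsection{Growing a strategy that secures a payoff}
\label{sec:secure}

\begin{definition}[Growth sequence]
\label{def:growth}
Let $w$ be a strategy and let $\mu=\max_iR_{i\bullet}w$. For strategies $z^0,\dots,z^{5q-1}$ and for $0\le k\le 5q$, put
\[
  y^k=\gamma\sum_{\ell<k}z^\ell
  \qquad\text{and}\qquad
  S_k=\{\,i\in[n] \;:\; R_{i\bullet}(w+y^k)\ge\mu\,\}.
\]
We call $z^0,\dots,z^{5q-1}$ a \emph{growth sequence} for $w$ if each $z^k$ prevents exceeding $9/17$ within~$S_k$.
\end{definition}

The set $S_k$ consists of the pure strategies admitted by step $k$, and it depends only on $w$ and $z^0,\dots,z^{k-1}$. The set $S_0$ is nonempty because it contains the best responses to $w$. Since payoffs are nonnegative, $S_0\subseteq S_1\subseteq\cdots$.

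Let $w^k$ be the vector obtained from $w$ by setting the entries outside $S_k$ to zero, and let $\eta_k=\sum_{i\notin S_k}w_i$ be the weight removed. Whenever $\eta_k\le1/2$, define the strategy
\[
  x^k=\frac{w^k+y^k}{1-\eta_k+k\gamma}.
\]

\begin{theorem}
\label{thm:growth}
Suppose that $w$ secures $8/17$ within $[n]$. For every growth sequence for $w$ there is an index $k$ with $0\le k<5q$ such that $\eta_k\le1/2$ and $(x^k,x^k)$ is an $(8/17+\gamma)$-WSNE.
\end{theorem}

We prove this theorem in Section~\ref{sec:growth}.

\subsection{The algorithm for symmetric games}

The algorithm uses Proposition~\ref{prop:dichotomy} to look for a strategy $w$ and a growth sequence as in Theorem~\ref{thm:growth}. If any of these attempts fails, the strategy obtained instead leads to a solution directly.

\begin{algorithm}
\label{alg:main}
The input is a symmetric game $(R,R^T)$ and $\delta\in(0,1)$. All steps refer to the rounded payoffs.
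\begin{enumerate}
\item Apply Proposition~\ref{prop:dichotomy} with $S=[n]$ and $u=8/17+\gamma$. If it gives a strategy $z$ that prevents exceeding $u$, return $(z,z)$. Otherwise it gives a strategy $w$ that secures $8/17$ within $[n]$.
\item For $k=0,1,\dots,5q-1$, compute $S_k$ and apply Proposition~\ref{prop:dichotomy} with $S=S_k$ and $u=9/17$.
  \begin{enumerate}
  \item If the resulting strategy prevents exceeding $9/17$ within $S_k$, call it $z^k$ and continue.
  \item Otherwise it secures $9/17-\gamma$ within $S_k$. Use Proposition~\ref{prop:search} to find a strategy $x$ that well supports $9/17-2\gamma$, and return $(x,x)$.
  \end{enumerate}
\item Test the profiles $(x^k,x^k)$ with $k<5q$ and $\eta_k\le1/2$, and return one that is an $(8/17+\gamma)$-WSNE.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For every $\delta\in(0,1)$ and every symmetric $n\times n$ game with payoffs in $[0,1]$, Algorithm~\ref{alg:main} returns a symmetric $(8/17+\delta)$-well-supported Nash equilibrium. It can be implemented
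\begin{itemize}
\item deterministically, in time $\poly(1/\delta)\cdot n^2+2^{\poly(1/\delta)}$, or
\item as a zero-error randomized algorithm, in expected time $\poly(1/\delta)\cdot n\log n+2^{\poly(1/\delta)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Consider the rounded game. A profile returned in step~1 is an $(8/17+\gamma)$-WSNE by Proposition~\ref{prop:low}. A profile returned in step~2(b) is an $(8/17+2\gamma)$-WSNE by Proposition~\ref{prop:high}. If step~3 is reached, then $z^0,\dots,z^{5q-1}$ is a growth sequence for $w$, and the step succeeds by Theorem~\ref{thm:growth}. In the original game the output is therefore an $(8/17+3\gamma)$-WSNE, and $3\gamma\le\delta$.

Proposition~\ref{prop:dichotomy} is used at most $5q+1$ times, and Proposition~\ref{prop:search} at most once. Each of the vectors $w+y^k$ and $w^k+y^k$ has $O(qL)$ nonzero entries, all of them multiples of $1/(qL)$. Computing a set $S_k$ or testing a strategy $x^k$ thus takes $O(nqL)$ operations on integers of $O(\log(nq))$ bits. Since $q=O(1/\delta)$ and $L=O(q^2\log n)$, both time bounds follow. \qed
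\end{proof}

\subsection{Lower bounds on the running time}

Quadratic lower bounds for deterministic algorithms are known for constant-sum games~\cite{GK95,FS16}. We adapt the adversary argument of those papers to symmetric games.

\begin{proposition}
\label{prop:lower}
Fix $0\le\varepsilon<1/2$, and consider an algorithm that finds an $\varepsilon$-WSNE, symmetric or not, in every symmetric $n\times n$ game. If it is deterministic, it reads $\Omega(n^2)$ payoffs on some input. If it is a zero-error randomized algorithm, it reads $\Omega(n)$ payoffs in expectation on some input.
\end{proposition}

\begin{proof}
We use games with $R_{ij}+R_{ji}=1$ for all $i,j$, so that a query concerns an unordered pair $\{i,j\}$. The payoffs of the two players always sum to $1$. Hence in an $\varepsilon$-WSNE $(x,y)$ their best-response payoffs sum to at most $1+2\varepsilon$, and $\bar x=(x+y)/2$ satisfies
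\begin{equation}
\label{eq:lower}
  R_{i\bullet}\bar x\le 1/2+\varepsilon\qquad\text{for all }i.
\end{equation}

Let $\theta=(1/2-\varepsilon)/4$ and $n>2/\theta$. Call a pure strategy \emph{heavy} once it has occurred in $\lceil\theta n\rceil$ queries, and \emph{light} until then. The adversary fixes the diagonal to $1/2$. When a pair that is not yet fixed is queried, it fixes both entries to $1/2$. When $j$ becomes heavy, it fixes $R_{ij}=1$ and $R_{ji}=0$ for all pairs $\{i,j\}$ that are not yet fixed.

Suppose that a deterministic algorithm outputs $(x,y)$ after at most $\theta n^2/4$ queries. Then at least $n/2$ strategies are light. In each column, at most $\theta n+2$ entries in light rows have been fixed to a value below $1$. By averaging, there is a light row $i$ in which such entries have total $\bar x$-weight at most $2\theta+4/n<4\theta$. Complete the game so that all unfixed entries of row $i$ equal $1$. Then $R_{i\bullet}\bar x>1-4\theta=1/2+\varepsilon$, contradicting~(\ref{eq:lower}).

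For the randomized bound, choose $r\in[n]$ uniformly. Set $R_{rj}=1$ and $R_{jr}=0$ for $j\ne r$, and set all other entries to $1/2$. Against any strategy, $r$ earns exactly $1/2$ more than every other pure strategy, so both players must play $r$. An algorithm stopped after $k$ queries identifies $r$ with probability at most $(2k+1)/n$. The claim follows by Markov's inequality. \qed
\end{proof}

\subsection{The algorithm for arbitrary games}

The same running times are available without symmetry, for the guarantee $1/2+\delta$. We follow the case analysis of Deligkas et al.~\cite{DFM23b}. Their query-efficient algorithm restricts one player to logarithmically many pure strategies. We restrict both players before the search begins.

\begin{theorem}
\label{thm:general}
For every $\delta\in(0,1)$, a $(1/2+\delta)$-WSNE of any $n\times n$ bimatrix game with payoffs in $[0,1]$ can be found within the time bounds of Theorem~\ref{thm:main}.
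\end{theorem}

\begin{proof}
We work in the rounded game. Apply Lemma~\ref{lem:zerosum} to $R$ and to $C^T$. If both minimizing strategies hold the opponent's best response to at most $1/2$, then together they form a $1/2$-WSNE. Otherwise, after exchanging the players if necessary, we have $L$-uniform strategies $p$ and $y$ such that $v=\max_iR_{i\bullet}y>1/2$ and $p^TR_{\bullet j}\ge v-\gamma$ for all~$j$.

Let $T=\{i\in\supp(p) : R_{i\bullet}y\ge v-1/2\}$. Since $\sum_ip_i(v-R_{i\bullet}y)\le\gamma$, the weight of $p$ outside $T$ is at most $2\gamma$. So $p$ conditioned on $T$ earns at least $1/2-3\gamma$ against every column.

Next apply Lemma~\ref{lem:zerosum} to the transpose of the $T\times[n]$ submatrix of $C$. This gives a row strategy $x$ on $T$ and an $L$-uniform column strategy $p'$ with $\max_jx^TC_{\bullet j}\le\min_{i\in T}C_{i\bullet}p'+\gamma$. If the left-hand side is at most $1/2$, then $(x,y)$ is a $1/2$-WSNE. Otherwise $p'$ earns at least $1/2-\gamma$ against every row in $T$. Then both players earn at least $1/2-3\gamma$ in every Nash equilibrium of the subgame $T\times\supp(p')$.

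Let $\kappa=\lceil2q^2\ln q\rceil$. By~\cite[Theorem~2]{CFJ14}, for every Nash equilibrium of a bimatrix game there is a pair of $\kappa$-uniform strategies in which each pure strategy played earns at least its owner's equilibrium payoff minus $\gamma$. We apply this to the subgame, duplicating strategies to make it square. In the resulting pair every pure strategy played earns at least $1/2-4\gamma$, so the pair is a $(1/2+4\gamma)$-WSNE of the whole rounded game. We find such a pair among at most $L^{2\kappa}$ candidates, and~(\ref{eq:count}) bounds the time. Undoing the rounding gives the guarantee $1/2+5\gamma\le1/2+\delta$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:growth}}
\label{sec:growth}

We show that $x^k$ is a solution whenever the deleted weight $\eta_k$ lies on or below a certain decreasing curve. We then bound the sum of the $\eta_k$, and find that it is too small for all of them to lie above the curve.

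Fix $w$ and a growth sequence, and put $s=1-\mu\ge0$. Both parts of the argument use the payoff that a pure strategy collects before it is admitted:
\[
  g_i(k)=\gamma\sum_{\ell<k\,:\;i\notin S_\ell}R_{i\bullet}z^\ell .
\]

\begin{lemma}
\label{lem:gain}
For all $i\in[n]$ and $0\le k\le5q$,
\[
  g_i(k)\le\mu-R_{i\bullet}w+\gamma
  \qquad\text{and}\qquad
  R_{i\bullet}y^k\le\frac9{17}\,k\gamma+\frac8{17}\,g_i(k).
\]
\end{lemma}

\begin{proof}
The sets $S_\ell$ are nested, so the steps $\ell<k$ with $i\notin S_\ell$ are $0,\dots,m-1$ for some $m\le k$, and $g_i(k)=R_{i\bullet}y^m$. If $m=0$, the first inequality holds because $R_{i\bullet}w\le\mu$. If $m\ge1$, then $i\notin S_{m-1}$ gives $R_{i\bullet}y^{m-1}<\mu-R_{i\bullet}w$, and step $m-1$ adds at most~$\gamma$.

For $m\le\ell<k$ we have $i\in S_\ell$, and hence $R_{i\bullet}z^\ell\le9/17$. Moreover, $g_i(k)\le m\gamma$. Therefore
\[
  R_{i\bullet}y^k\;\le\; g_i(k)+\frac9{17}(k\gamma-m\gamma)\;\le\; g_i(k)+\frac9{17}\big(k\gamma-g_i(k)\big),
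\]
which is the second inequality. \qed
\end{proof}

The curve is the graph of the decreasing function
\[
  \varphi(t)=\max\left\{\frac{8-t}{25},\;\frac{8-9s-t}{16}\right\},\qquad t\ge0 .
\]

\begin{lemma}
\label{lem:stop}
If $\eta_k\le\varphi(k\gamma)$, then $\eta_k\le1/2$ and $(x^k,x^k)$ is an $(8/17+\gamma)$-WSNE.
\end{lemma}

\begin{proof}
Write $t=k\gamma$, $\eta=\eta_k$ and $\tilde x=w^k+y^k$. Since $\varphi(t)\le1/2$, we have $\eta\le1/2$. So $x^k=\tilde x/(1-\eta+t)$ is defined, and the denominator is at least $1/2$.

Let $i'\in\supp(x^k)$. Both $w^k$ and $y^k$ are supported in $S_k$, so $i'\in S_k$. The vector $w-w^k$ is nonnegative and has total weight $\eta$, which gives
\begin{equation}
\label{eq:floor}
  R_{i'\bullet}\tilde x\;=\;R_{i'\bullet}(w+y^k)-R_{i'\bullet}(w-w^k)\;\ge\;\mu-\eta .
\end{equation}

Now let $i\in[n]$ be arbitrary, and put $b=R_{i\bullet}w^k$. Then $b\le R_{i\bullet}w\le\mu$ and $b\le1-\eta$, so
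\begin{equation}
\label{eq:b}
  b-\mu\le\min\{0,\,s-\eta\}.
\end{equation}
By Lemma~\ref{lem:gain} and $b\le R_{i\bullet}w$,
\begin{equation}
\label{eq:ceiling}
  17\,R_{i\bullet}\tilde x\;\le\;17b+9t+8(\mu-b+\gamma)\;=\;9b+9t+8\mu+8\gamma .
\end{equation}
Combining (\ref{eq:floor}), (\ref{eq:b}) and (\ref{eq:ceiling}), we obtain
\begin{align*}
  17\,(R_{i\bullet}\tilde x-R_{i'\bullet}\tilde x)
  &\le 9(b-\mu)+9t+17\eta+8\gamma\\
  &\le 9\min\{0,\,s-\eta\}+9t+17\eta+8\gamma\\
  &= 8(1-\eta+t)+8\gamma+\big(t-8+\min\{25\eta,\;16\eta+9s\}\big).
\end{align*}
The hypothesis $\eta\le\varphi(t)$ says exactly that the last bracket is at most zero. Dividing by $17(1-\eta+t)$ gives
\[
  R_{i\bullet}x^k-R_{i'\bullet}x^k\;\le\;\frac8{17}+\frac{16}{17}\,\gamma\;\le\;\frac8{17}+\gamma,
\]
as required. \qed
\end{proof}

The next lemma is the only place where we use that $w$ secures $8/17$.

\begin{lemma}
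\label{lem:budget}
We have $\displaystyle 9\gamma\sum_{k=0}^{5q-1}\eta_k\le14-17s+17\gamma$.
\end{lemma}

\begin{proof}
For every $k<5q$,
\[
  \frac8{17}\;\le\; w^TRz^k\;\le\;\frac9{17}(1-\eta_k)+\sum_{i\notin S_k}w_i\,R_{i\bullet}z^k ,
\]
that is, $9\eta_k-1\le17\sum_{i\notin S_k}w_iR_{i\bullet}z^k$. Multiply by $\gamma$ and sum over $k$. Since $5q\gamma=5$, Lemma~\ref{lem:gain} yields
\[
  9\gamma\sum_{k=0}^{5q-1}\eta_k-5\;\le\;17\sum_{i=1}^nw_i\,g_i(5q)\;\le\;17\,(\mu-w^TRw+\gamma).
\]
As $\mu=1-s$ and $w^TRw\ge8/17$, the right-hand side is at most $9-17s+17\gamma$. \qed
\end{proof}

To finish the proof of the theorem, suppose that $\eta_k>\varphi(k\gamma)$ for all $k<5q$. A left Riemann sum of a decreasing function is at least its integral. We bound $\varphi$ from below by its second term on $[0,10/3]$ and by its first term on $[10/3,5]$:
\begin{align*}
  9\gamma\sum_{k=0}^{5q-1}\eta_k
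  &\;\ge\;9\int_0^5\varphi(t)\,dt\\
  &\;\ge\;\frac9{16}\int_0^{10/3}(8-9s-t)\,dt+\frac9{25}\int_{10/3}^5(8-t)\,dt\\
  &\;=\;\frac{190-270s}{16}+\frac{23}{10}\;=\;14.175-16.875\,s .
\end{align*}
Since $\gamma\le1/100$, Lemma~\ref{lem:budget} bounds the same sum from above by $14.17-17s$. These two bounds are incompatible for $s\ge0$. Hence $\eta_k\le\varphi(k\gamma)$ for some $k<5q$, and Lemma~\ref{lem:stop} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:zerosum}}
\label{sec:zerosum}

Let $\lambda=q\ln(1+\gamma^2/4)$. Then $\gamma/8\le\lambda\le\gamma/4$ and $L\ge\ln(2n^2)/\lambda^2$. Both algorithms use weights of the form $e^{\pm\lambda a}$, where $a\in[0,L]$ is a multiple of $\gamma$. These weights are integer powers of $1+\gamma^2/4$, with exponents of absolute value at most $qL$. After multiplication by a common factor they are integers of $\poly(q)\cdot\log n$ bits. They can therefore be tabulated and handled exactly, in time $\poly(q)$ per operation. We also use the inequality $e^{\lambda a}\le1+\lambda a+\lambda^2$ for $|a|\le1$.

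\paragraph{The deterministic algorithm.}
We use multiplicative weights as in~\cite{FS99}. Let $V=\max_p\min_jp^TA_{\bullet j}$ be the value of $A$. In round $\ell=1,\dots,L$, give row $i$ the weight $u_i=\exp(\lambda\sum_{r<\ell}A_{ij_r})$, and choose a column $j_\ell$ that minimizes $u^TA_{\bullet j}$. This minimum is at most $V\sum_iu_i$. So in each round $\sum_iu_i$ grows by a factor of at most $1+\lambda V+\lambda^2\le e^{\lambda V+\lambda^2}$.

Let $z$ be the empirical distribution of $j_1,\dots,j_L$. For every row $i$ we have $e^{\lambda LA_{i\bullet}z}\le n\,e^{L(\lambda V+\lambda^2)}$, and hence $A_{i\bullet}z\le V+2\lambda$. The matrix with entries $1-A_{ji}$ has value $1-V$ by the minimax theorem. Running the same procedure on it gives an $L$-uniform $p$ with $p^TA_{\bullet j}\ge V-2\lambda$ for all $j$. The gap is at most $4\lambda\le\gamma$.

To compute the products $u^TA$ we use table lookup (compare~\cite{LZ09}). Split the rows into blocks of size
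\[
  d=\max\left\{1,\left\lfloor\frac{\log_2n}{2\log_2(q+1)}\right\rfloor\right\},
\]
with one possibly shorter block. Within a block, a column shows one of at most $(q+1)^d\le\sqrt n+q+1$ patterns. We record the pattern of every column in every block once, with $O(n^2)$ operations. In each round we tabulate, for every block, the inner products of its weights with all patterns. This takes $O(n(\sqrt n+q))$ operations. The vector $u^TA$ is then obtained with $O(n^2/d)$ lookups and additions. Since $L/d\le\poly(q)$, the $L$ rounds take time $\poly(q)\cdot n^2$ in total.

\paragraph{The randomized algorithm.}
We follow~\cite{GK95}. In round $\ell=1,\dots,L$, use the weights
\[
  u_i=\exp\Big(\lambda\sum_{r<\ell}A_{ij_r}\Big),\qquad
  v_j=\exp\Big(-\lambda\sum_{r<\ell}A_{i_rj}\Big).
\]
Let $\bar u$ and $\bar v$ be their normalizations to probability vectors, and draw $i_\ell$ from $\bar u$ and $j_\ell$ from $\bar v$ independently. Exact draws are possible by rejection sampling, because the scaled weights are integers.

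Condition on the earlier rounds and put $a=\bar u^TA\bar v$. In expectation, $\sum_iu_i$ is multiplied by at most $e^{\lambda a+\lambda^2}$, and $\sum_jv_j$ by at most $e^{-\lambda a+\lambda^2}$. The first change depends only on $j_\ell$ and the second only on $i_\ell$, so they are independent. Hence $\Phi=(\sum_iu_i)(\sum_jv_j)$ has expectation at most $n^2e^{2\lambda^2L}$ after $L$ rounds.

Let $p$ and $z$ be the empirical distributions of the rows and columns drawn. By Markov's inequality, with probability at least $1/2$,
\[
  \exp\Big(\lambda L\big(\max_iA_{i\bullet}z-\min_jp^TA_{\bullet j}\big)\Big)\;\le\;\Phi\;\le\;2n^2e^{2\lambda^2L},
\]
and then the gap is at most $3\lambda\le\gamma$. Each round reads one row and one column, so a run takes expected time $\poly(q)\cdot n\log n$. The gap is computed exactly from the sums already maintained, and we repeat the run until the gap is at most $\gamma$. The expected number of runs is at most two. \qed

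\end{document}
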